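# Approximation exponents for sums of ratios and other Henig proper scalarizations of linear fractional programs via circuit satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that a sum of a fixed number $m\ge2$ of linear ratios, with nonnegative numerators and positive denominators, can be minimized over a rational polytope to relative error $\varepsilon$ in time $\varepsilon^{-(m-1)/2}$ times a polynomial in the input length. If quasi-polynomial factors are allowed, the best exponent of $1/\varepsilon$ is exactly $\sigma(m-1)/2$, where $\sigma\in[0,1]$ is the exponent of Boolean circuit satisfiability. Hence $(m-1)/2$ is optimal under the Strong Exponential Time Hypothesis. When numerators and denominators stay in a fixed interval $[1,\kappa]$, the same formula holds for every scalarization that is a finite maximum of smooth, polynomial-time computable functions with positive partial derivatives. These results follow from a general theorem on smooth functions of finitely many linear forms whose level sets have nondegenerate curvature.

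## 1 Introduction

Criteria such as cost per unit of output or energy per transmitted bit lead to programs with several ratios (see Schaible–Shi [20] and Shen–Yu [21]). They are usually studied by freezing the values of the ratios at a candidate point, which gives a convex vector problem. Moustaid–Laghdir–Dali–Rikouane [17] take this route to multiplier conditions for Henig proper efficiency that need no constraint qualification. Such conditions do not say which properly efficient solution is best. To select one, one minimizes a scalarization of the ratios: their sum, their product, a norm, or the function attached to the dilating cones used in [17]. These problems are not convex.

The basic case is the sum-of-ratios problem. Matsui [15] proved it NP-hard for two linear ratios. For a fixed number $m$ of ratios, fully polynomial approximation schemes were given by Depetrini–Locatelli [9], Mittal–Schulz [16] and Xia–Wang–Wang [24]. To our knowledge, the published bounds for general $m$ contain $1/\varepsilon$ to a power at least $m-1$, and the right power was not known. Our purpose is to find it. Let $\sigma\in[0,1]$ be the exponent of circuit satisfiability. The Strong Exponential Time Hypothesis (SETH) implies $\sigma=1$. Throughout, exponents ignore factors quasi-polynomial in the input length.

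Firstly, we minimize over a polytope a fixed smooth, polynomial-time computable function of finitely many affine forms with values in a fixed box. Suppose that the function has no critical point, and that its Hessian on the tangent spaces of its level sets is nonsingular with $q$ negative eigenvalues. We prove, with no complexity assumption, that the exponent of $1/\varepsilon$ is $\sigma q/2$.

Secondly, we show that $q=m-1$ for every smooth function of $m$ ratios with positive partial derivatives, even a convex one. This gives the exponent $\sigma(m-1)/2$ for all computable scalarizations of this kind and their finite maxima, on data in a fixed interval. For the sum of nonnegative ratios no such interval is needed. Thus the exponent $(m-1)/2$ is attained, and it can be lowered if and only if exhaustive search can be beaten by an exponential factor for general circuits. Under the nondeterministic form of SETH, the same barrier applies to checking global optimality of the sum by any system of optimality conditions.

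The upper bound uses a grid of mesh $\sqrt\varepsilon$ in the concave directions, as Vavasis [23] did for quadratic programs. The power $(m-1)/2$ also occurs in the approximation of convex Pareto fronts (see Ararat–Ulus–Umer [1]). The lower bound stores bits in concave directions, as in Pardalos–Vavasis [18] and Matsui [15]. Here this must be done with almost no loss of precision, for an arbitrary smooth objective and an arbitrary circuit. Lemma 1 builds on the folding constructions of Ben-Tal–Nemirovski [3] and Yarotsky [25] (see also [2]). Lemma 2 applies to Sherali–Adams relaxations [22] an idea from the no-signaling proofs of Kalai–Raz–Rothblum [14] and Kalai–Paneth [13].

Section 2 fixes the definitions and the tools. Section 3 proves the general theorem. Section 4 treats fractional programs and ends with the example of Henig's dilating cones.

## 2 Preliminaries and basic definitions

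Polytopes are bounded and given by rational linear inequalities. A *box* is a product of compact intervals with distinct rational endpoints. We write $|\cdot|$ for the Euclidean norm. Algorithms are deterministic Turing machines.

**Definition 1** ([11, 17]). Let $\varphi:S\to\mathbb R^m$. A point $\bar x\in S$ is *Henig properly efficient* if there is a convex cone $\hat Z\subsetneq\mathbb R^m$ with $\mathbb R^m_+\setminus\{0\}\subset\operatorname{int}\hat Z$ such that $\varphi(\bar x)-\varphi(x)\notin\hat Z\setminus\{0\}$ for all $x\in S$.

The symbol $\operatorname{qp}(B)$ denotes any bound of the form $2^{(\log B)^{O(1)}}$. Such bounds are closed under products and composition. Boolean circuits have fan-in at most two, and inputs count as gates.

**Definition 2.** The number $\sigma$ is the infimum of the $c\ge0$ such that satisfiability of circuits with $N$ inputs and $s$ gates is decidable in time $2^{cN}\operatorname{qp}(s)$.

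The *exponent* of an approximation problem is the infimum of the $c\ge 0$ such that it is solvable in time $\varepsilon^{-c}\operatorname{qp}(B)$. Here $\varepsilon\in(0,1)$ is the rational tolerance, and $B$ is the length of the input, including $\varepsilon$ in binary.

Clearly $\sigma\le1$. SETH [12] states that for each $c<1$ there is $k$ such that $k$-SAT on $N$ variables has no algorithm of time $O(2^{cN})$. It implies $\sigma=1$. Its nondeterministic form NSETH [4] makes the same assertion for the verification of certificates of unsatisfiability.

A function on a box is called *computable* if its value at a rational point can be found within $2^{-b}$ in time polynomial in $b$ and the length of the point. Fix a box $W\subset\mathbb R^k$ and a continuous computable function $\Psi$ on $W$. We consider
$$
(P_\Psi)\qquad \min_{x\in S}\ \Psi(w(x)).
$$
The input is a nonempty polytope $S$ of any dimension, a rational affine map $w$ with $w(S)\subset W$, and $\varepsilon$. The output is a rational $x\in S$ whose value exceeds the minimum by at most $\varepsilon$. Constants and degrees of polynomials may depend on $\Psi$ and $W$.

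If $\nabla\Psi(w)\ne0$, the *tangential Hessian* at $w$ is the restriction of $D^2\Psi(w)$ to $\nabla\Psi(w)^\perp$.

We use the standard simulation of polynomial-time algorithms by circuits constructible in polynomial time [19], and three further known results. The first is the ellipsoid method (Grötschel–Lovász–Schrijver [10, Section 4.3], applied to a truncated epigraph over the affine hull of $S$).

**Theorem 1.** *Let $F$ be convex and $L$-Lipschitz on a nonempty polytope $S$, and given by an oracle for its values to any prescribed precision. A rational $x\in S$ with $F(x)\le\min_SF+\delta$ can be found in oracle time polynomial in the encoding lengths of $S$, $L$ and $\delta$.*

The second is Finsler's lemma (see Debreu [8]).

**Theorem 2.** *If a symmetric matrix $Q$ is positive definite on $\ker A$, then $Q+MA^{\mathsf T}A$ is positive definite for all large $M$.*

The third is due to Crouzeix [7].

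**Theorem 3.** *A $C^2$ function without critical points on an open convex set is pseudoconvex if its tangential Hessian is everywhere positive semidefinite.*

## 3 Approximation exponent of a smooth function of finitely many linear forms

We begin with the upper bound.

**Theorem 4.** *Let $\Psi=\max(\Psi_1,\dots,\Psi_J)$, where each $\Psi_l$ is $C^2$ near $W$ and computable on $W$. Suppose that for every $w\in W$ there is a subspace $E\subset\mathbb R^k$ of codimension $q$ such that each $D^2\Psi_l(w)$ is positive definite on $E\cap\nabla\Psi_l(w)^\perp$. Then:*

1. *on any nonempty convex set $\mathcal K\subset W$, $\Psi$ can be minimized to within $\varepsilon$ by solving $O(\varepsilon^{-q/2})$ convex programs to accuracy of order $\varepsilon$;*
2. *$(P_\Psi)$ is solvable in time $\varepsilon^{-q/2}B^{O(1)}$;*
3. *the exponent of $(P_\Psi)$ is at most $\sigma q/2$.*

*Proof.* Fix $w\in W$ and a $q\times k$ matrix $A$ with kernel $E$. By Theorem 2, for a large integer $M$ all the matrices
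$$
D^2\Psi_l+M\big(\nabla\Psi_l\nabla\Psi_l^{\mathsf T}+A^{\mathsf T}A\big)
$$
are positive definite at $w$. This is an open condition, so we may take $A$ rational. The Hessian of $e^{M\Psi_l}$ is $Me^{M\Psi_l}(D^2\Psi_l+M\nabla\Psi_l\nabla\Psi_l^{\mathsf T})$. Hence, for a large integer $M'$, each function $e^{M\Psi_l}+M'|A\,\cdot\,|^2$ is convex near $w$, and so is their maximum.

By compactness, $W$ is a finite union of boxes $W'$, each with its own $A,M,M'$, on which
$$
F_c(w):=e^{M\Psi(w)}+M'|Aw-c|^2
$$
is convex for every $c\in\mathbb R^q$.

Let $h\le1$ be a power of two. Let $c$ run through the points of $h\mathbb Z^q$ in a fixed cube containing $AW'$. For each $W'$ meeting $\mathcal K$, let $w_c$ minimize $F_c$ on $\mathcal K\cap W'$ to within $h^2$. Given $w\in\mathcal K\cap W'$, the grid point $c$ nearest to $Aw$ satisfies
$$
e^{M\Psi(w_c)}\le F_c(w_c)\le F_c(w)+h^2\le e^{M\Psi(w)}+(qM'+1)h^2 .
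$$
So $\Psi(w_c)\le\Psi(w)+O(h^2)$. With $h$ of order $\sqrt\varepsilon$, the best $w_c$ has error at most $\varepsilon/2$. This proves 1.

For $(P_\Psi)$, apply Theorem 1 on $\{x\in S:w(x)\in W'\}$. It gives, in polynomial time, a point $x_c$ with $w(x_c)=w_c$. We also compute a multiple $V(c)$ of $\varepsilon/8$ within $\varepsilon/4$ of $\Psi(w_c)$. Minimizing $V$ over all boxes and grid points solves $(P_\Psi)$. Enumeration proves 2.

For each box, a grid point is described by $\frac q2\log_2(1/\varepsilon)+O(1)$ bits. The test $V(c)\le t$ is a circuit of size $B^{O(1)}$ in these bits. Bisection on $t$, followed by fixing the bits one at a time, minimizes $V$ with $O(1+\log(1/\varepsilon))$ satisfiability tests. This proves 3. ∎

The lower bound needs two polytopes. The first lies above the graph of a polynomial and touches it at exponentially many points.

Fix integers $q\ge1$, $r\ge2$ and a rational $\theta\in(0,1/2)$. Put $\gamma:=1-2\theta$ and $c_j:=(1-\theta)\theta^{j-1}$. For $e\in[-1,1]^{q\times n}$ define
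$$
y_i:=\sum_{j=1}^nc_je_{ij},\qquad D_i:=\sum_{j=1}^n\theta^{2(j-1)}(1-e_{ij}^2),\qquad D:=\sum_{i=1}^qD_i .
$$
Then $y\in[-1,1]^q$. For a polynomial $p=\sum p_\alpha y^\alpha$, put $\|p\|:=\sum_{|\alpha|\ge2}|\alpha|^2|p_\alpha|$, where $|\alpha|$ is the degree of the monomial. This seminorm ignores the affine part.

**Lemma 1.** *Let $p$ be a rational polynomial of degree at most $r$ with $\|p-|y|^2\|\le\gamma^2/12$. In time polynomial in $n$ and the length of $p$, one can construct a polytope whose variables include $e\in[-1,1]^{q\times n}$, and an affine function $Z$ on it, such that:*

1. *every $e\in\{\pm1\}^{q\times n}$ extends to a point of the polytope with $Z=p(y)$;*
2. *$Z\ge p(y)+\gamma^2D/4$ on the polytope;*
3. *$Z$ differs from the affine part of $p(y)$ by at most $q+1$.*

*Proof.* Let $\Gamma(\alpha,\beta,\pi)$ denote the linear constraints
$$
|\pi-\beta|\le1-\alpha,\qquad|\pi+\beta|\le1+\alpha .
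$$
They hold when $\alpha,\beta\in\{\pm1\}$ and $\pi=\alpha\beta$. They imply $\alpha,\beta,\pi\in[-1,1]$ and
$$
|\pi-\alpha\beta|\le1-\alpha^2,\qquad 1-|\pi|\le(1-|\alpha|)+(1-|\beta|).\tag{1}
$$
For the first inequality, write $\pi-\alpha\beta=\frac{1+\alpha}2(\pi-\beta)+\frac{1-\alpha}2(\pi+\beta)$. For the second, use the constraint whose right side is $1-|\alpha|$.

*Squares.* Fix $i$ and omit it from the auxiliary variables. Put $e_0=1$, $t_0=y_i$ and $t_n=0$. Introduce variables $t_1,\dots,t_{n-1}\in[-1,1]$ and $\alpha_1,\dots,\alpha_n$. Write $a_j:=1-\theta+\theta t_j$, and impose for $1\le j\le n$
$$
\Gamma(\alpha_j,e_{j-1},e_j),\qquad a_j+t_{j-1}\ge\gamma(1+\alpha_j),\qquad a_j-t_{j-1}\ge\gamma(1-\alpha_j).\tag{2}
$$
Define the affine function
$$
U_i:=\sum_{j=1}^n\theta^{2(j-1)}\big[(1-\theta)^2+2\theta(1-\theta)t_j\big].
$$
It satisfies $|U_i|\le1$. Expanding $a_j^2$ and telescoping gives
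$$
U_i-y_i^2=\sum_{j=1}^n\theta^{2(j-1)}(a_j^2-t_{j-1}^2).\tag{3}
$$

If $e$ is a sign vector, take $\alpha_j=e_{j-1}e_j$ and $t_j=e_j\sum_{l>j}c_{l-j}e_l$. Then $t_{j-1}=\alpha_ja_j$ and $a_j\ge\gamma$. So (2) holds and $U_i=y_i^2$.

At an arbitrary feasible point, (2) gives $a_j^2-t_{j-1}^2\ge\gamma^2(1-\alpha_j^2)\ge\gamma^2(1-|\alpha_j|)$. By (1),
$$
1-e_j^2\le2(1-|e_j|)\le2\sum_{l\le j}(1-|\alpha_l|).
$$
Since $\theta^2<1/4$, this yields $D_i\le\frac83\sum_l\theta^{2(l-1)}(1-|\alpha_l|)$. Hence, by (3),
$$
U_i-y_i^2\ge\tfrac38\gamma^2D_i .\tag{4}
$$

*Other monomials.* For $2\le d\le r$, expand
$$
y_{i_1}\cdots y_{i_d}=\sum_{j_1,\dots,j_d}c_{j_1}\cdots c_{j_d}\,e_{i_1j_1}\cdots e_{i_dj_d}.
$$
In each product, start from a factor with largest $j_l$. Multiply in the other factors one at a time through constraints $\Gamma$, with the new factor in the role of $\alpha$ and a new variable as $\pi$. By (1), the last variable differs from the true product by at most $\sum(1-e_{i_lj_l}^2)$, where the sum omits the starting factor.

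Substituting these variables gives an affine function $Y$ with $|Y|\le1$. It equals the monomial at sign vectors. Using $\sum_jc_j\le1$ and $\sum_{j'\ge j}c_{j'}\le\theta^{j-1}$, we get
$$
|Y-y_{i_1}\cdots y_{i_d}|\le\sum_{l\ne l'}\ \sum_{j_l\le j_{l'}}c_{j_l}c_{j_{l'}}(1-e_{i_lj_l}^2)\le d^2D.\tag{5}
$$

Let $Z$ be $\sum_iU_i$ plus the polynomial $p-|y|^2$, with each monomial of degree at least two replaced by its $Y$. Assertions 1 and 3 follow. By (4) and (5), $Z-p(y)\ge(\frac38-\frac1{12})\gamma^2D$, which gives 2. There are $O(n^r)$ variables and constraints. ∎

The second polytope evaluates a circuit. Relaxing the gates one by one is not enough, because an error in the inputs may then double at each level. We prevent this by adding hash values of the partial computations.

Identify the truth values $1,0$ of the inputs with $+1,-1$. Let $\hat e$ denote a sign vector nearest to $e$.

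**Lemma 2.** *Let $C$ be a circuit with $N\ge1$ inputs and $s>N$ gates. In time $s^{O(\log s)}$ one can construct a polytope whose variables include $e\in[-1,1]^N$ and $o\in[0,1]$, such that every sign vector $e$ extends to a point with $o=C(e)$, and every point satisfies*
$$
o\le C(\hat e)+\frac12\sum_{i=1}^N(1-|e_i|)+\frac14 .\tag{6}
$$
*If $C$ is a CNF formula, polynomial time suffices and the term $1/4$ can be omitted.*

*Proof.* For a CNF formula we may assume that no clause repeats a variable. For each clause, require $o$ to be at most the sum of its literals $(1\pm e_i)/2$. A clause that is false at $\hat e$ gives the claim.

In general, let $b_1,\dots,b_s$ be the gates in topological order, with the inputs first and the output last. Put $\ell=\lceil\log_2s\rceil$. Take a prime field $\mathbb F$ with $4s^2\ell\le|\mathbb F|\le8s^2\ell$.

For $N\le a\le s$ and $t\in\mathbb F^\ell$, form a complete binary tree of height $\ell$ with leaves $b_1,\dots,b_a,0,\dots,0$. A node at height $j$ with children $A',A''$ has the value $A'+t_jA''$. Such a node is indexed by $a$, its position and $(t_1,\dots,t_j)$ only, so different seeds $t$ share nodes. Let $R_a(t)$ be the root. With the gates and the constant $0$, there are $s^{O(\log s)}$ nodes.

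The variables of the polytope are probability distributions $\mu_I$ on $\mathbb F^I$, one for each set $I$ of at most four nodes. We require consistent marginals. We also require that, under $\mu_I$, gates take values in $\{0,1\}$, the constant node equals $0$, and every defining relation whose nodes all lie in $I$ holds. These are linear conditions. Put $e_i=2\Pr[b_i=1]-1$ and $o=\Pr[b_s=1]$. Point masses at a true evaluation give the required extensions.

Fix a feasible point. Call a node *right* if it takes its true value on the input $\hat e$, and *wrong* otherwise. Put
$$
\operatorname{err}(A)=\Pr[A\text{ wrong}],\qquad d(X,A)=\Pr[X\text{ right and }A\text{ wrong}].
$$
The distributions on two and three nodes give
$$
\operatorname{err}(A)\le\operatorname{err}(X)+d(X,A),\qquad d(X,A')\le d(X,A)+d(A,A').\tag{7}
$$
If $A$ is computed from $A'$ and $A''$, it can be wrong only if one of them is. The distributions on three and four nodes therefore give
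$$
\operatorname{err}(A)\le\operatorname{err}(A')+\operatorname{err}(A''),\qquad d(X,A)\le d(X,A')+d(X,A'').\tag{8}
$$

Let $\mathbb E$ denote the average over $t$, and let $A=A'+t_jA''$ be a tree node. The joint distribution of $(A',A'')$ does not depend on $t_j$. For each incorrect value of this pair, at most one $t_j$ makes $A$ right. Hence $\mathbb E\,d(A,A')$ and $\mathbb E\,d(A,A'')$ are at most $1/|\mathbb F|$. Following a path from the root and using (7), we get
$$
\mathbb E\,d(R_a,b_i)\le\ell/|\mathbb F|\qquad(i\le a).
$$

For $a<s$, (8) then gives $\mathbb E\,d(R_a,b_{a+1})\le2\ell/|\mathbb F|$. Applying (8) down the tree of $R_{a+1}$, we obtain
$$
\mathbb E\,d(R_a,R_{a+1})\le\sum_{i\le a+1}\mathbb E\,d(R_a,b_i)\le(s+1)\ell/|\mathbb F| .
$$
Also $\operatorname{err}(R_N)\le\sum_{i\le N}\operatorname{err}(b_i)=\frac12\sum_i(1-|e_i|)$ by (8). Finally, apply (7) along $R_N,\dots,R_s,b_s$ and average. Since $(s-N)(s+1)+1\le s^2$,
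$$
|o-C(\hat e)|=\operatorname{err}(b_s)\le\frac12\sum_i(1-|e_i|)+\frac{s^2\ell}{|\mathbb F|}.
$$
This proves (6). ∎

We now place these polytopes along a level set of $\Psi$.

**Theorem 5.** *Suppose that the computable function $\Psi$ is $C^\infty$ near a point $w_0\in\operatorname{int}W$, that $\nabla\Psi(w_0)\neq0$, and that the tangential Hessian at $w_0$ has at least $q\ge1$ negative eigenvalues. Then $(P_\Psi)$ is NP-hard, and its exponent is at least $\sigma q/2$.*

*Proof.* Fix $\theta$ and $r$ as above. Constants may depend on them, but not on the circuit.

*Step 1: the level set as a graph.* The hypothesis is open, so we may take $w_0$ rational. Choose a rational vector $\zeta$ with $\langle\nabla\Psi(w_0),\zeta\rangle>0$. For a linear map $R:\mathbb R^q\to\mathbb R^k$, the equation
$$
\Psi(w_0+R\xi+H(\xi)\zeta)=\Psi(w_0),\qquad H(0)=0,
$$
defines a $C^\infty$ function $H$ near $0$. If $R$ takes values in $\nabla\Psi(w_0)^\perp$, then
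$$
D^2H(0)[\xi,\xi]=-\frac{D^2\Psi(w_0)[R\xi,R\xi]}{\langle\nabla\Psi(w_0),\zeta\rangle}.
$$
So some $R$ gives $D^2H(0)=2I$. Since $D^2H(0)$ depends continuously on $R$, we can fix a rational $R$ with
$$
\big\|\tfrac12D^2H(0)[y,y]-|y|^2\big\|\le\gamma^2/24 .
$$

By the mean value theorem, there is a rational $\beta>0$ such that, for $(\xi,z)$ in a fixed neighbourhood of $0$, the point $w_0+R\xi+z\zeta$ lies in $W$ and
$$
\Psi(w_0+R\xi+z\zeta)-\Psi(w_0)=\beta(\xi,z)\,(z-H(\xi)),\qquad\beta\le\beta(\xi,z)\le2\beta .\tag{9}
$$
In particular, $H$ is computable near $0$ by bisection.

*Step 2: a polynomial model.* Let $C$ be a circuit with $N$ inputs. Add dummy inputs so that there are $qn$ of them, where $n=\lceil N/q\rceil$. Put $\eta:=\gamma^2\theta^{2n}/4$.

For small $\rho>0$, consider $G(y):=\rho^{-2}H(\rho y)$ on $[-1,1]^q$. Its Taylor polynomial $T$ of degree $r$ has linear coefficients $O(1/\rho)$, quadratic part $\frac12D^2H(0)[y,y]$, and higher coefficients $O(\rho)$. Moreover $|G-T|=O(\rho^{r-1})$.

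Evaluate $G$ to within $\rho^{r-1}$ on a fixed rational interpolation set for polynomials of degree at most $r$. Let $p$ be the interpolant. The coefficients of $p-T$ are $O(\rho^{r-1})$. We can therefore take $\rho$ to be a power of two, comparable to a small constant times $\eta^{1/(r-1)}$, such that
$$
\|p-|y|^2\|\le\gamma^2/12,\qquad|p-G|\le\eta/8\ \text{ on }[-1,1]^q .\tag{10}
$$
This takes time polynomial in $n$.

*Step 3: the instance.* Let $S$ be defined by the constraints of Lemmas 1 and 2, with the variables $e$ in common. Put
$$
w:=w_0+\rho Ry+\rho^2(Z-\eta o)\zeta,\qquad \varepsilon:=\beta\eta\rho^2/32 .
$$
By assertion 3 of Lemma 1, $\rho^2(Z-\eta o)=O(\rho)$. So, if the constant in Step 2 is small enough, $w(S)\subset W$ and (9) applies, with
$$
z-H(\xi)=\rho^2\big(Z-\eta o-G(y)\big).
$$

If $C$ is satisfiable, some point of $S$ has $Z=p(y)$ and $o=1$. There $Z-\eta o-G(y)\le-7\eta/8$ by (10). Hence
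$$
\min_S\Psi(w)\le\Psi(w_0)-28\varepsilon .
$$

If $C$ is unsatisfiable, (6) gives $o\le\frac14+\theta^{-2n}D$, that is, $\eta o\le\eta/4+\gamma^2D/4$. By Lemma 1 and (10), $Z-\eta o-G(y)\ge-3\eta/8$ on $S$. Hence
$$
\min_S\Psi(w)\ge\Psi(w_0)-24\varepsilon .
$$

So a solution of $(P_\Psi)$, followed by two approximate evaluations of $\Psi$, decides whether $C$ is satisfiable. For CNF formulas the construction is polynomial, which proves NP-hardness.

For a circuit with $s$ gates, the construction takes time $\operatorname{qp}(s)$, and $1/\varepsilon=O(\theta^{-2n(r+1)/(r-1)})$. An algorithm of time $\varepsilon^{-c}\operatorname{qp}(B)$ therefore implies
$$
\sigma\le\frac{2c}{q}\cdot\frac{r+1}{r-1}\cdot\log_2\frac1\theta .
$$
Let $r\to\infty$ and $\theta\to1/2$. ∎

**Corollary 1.** *Let $\Psi$ be $C^\infty$ near $W$, computable on $W$, and without critical points in $W$.*

1. *If its tangential Hessian is nonsingular with $q$ negative eigenvalues throughout $W$, then the exponent of $(P_\Psi)$ is exactly $\sigma q/2$.*
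2. *Whatever its tangential Hessian, $\Psi$ is pseudoconvex on $\operatorname{int}W$ or $(P_\Psi)$ is NP-hard.*

*Proof.* For 1, let $E$ be spanned by $\nabla\Psi(w)$ and the positive eigenspaces of the tangential Hessian. Then $E$ has codimension $q$, and Theorem 4 gives the upper bound. Theorem 5 gives the lower bound when $q\ge1$, and it is trivial when $q=0$. Assertion 2 follows from Theorems 3 and 5. ∎

For instance, $\Psi(\xi,z)=z-|\xi|^2$ with $\xi\in\mathbb R^q$ shows that, under SETH, Vavasis's exponent $q/2$ for quadratic programs with $q$ negative eigenvalues [23] is optimal. His error is relative to the range of the objective, which is bounded here. Likewise, a product of $m$ affine forms with values in a fixed positive box has exponent $\sigma(m-1)/2$. We do not determine the exponent for all functions with singular tangential Hessian. That case does not arise below.

## 4 Henig proper scalarizations of multiobjective fractional programs

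Fix $m\ge2$ and consider
$$
(P)\qquad\min_{x\in S}\ \varphi(x):=\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\right).
$$
Unless stated otherwise, $S$ is a nonempty polytope, and $f_i,g_i$ are rational affine functions that are positive on $S$.

We call $\Phi$ an *admissible scalarization* if $\Phi=\max(\Phi_1,\dots,\Phi_J)$, where each $\Phi_l$ is $C^\infty$ on $(0,\infty)^m$, is computable on each box in this set, and has positive partial derivatives. Examples are positive rational weighted sums, the product, and the $\ell_p$ norms for rational $p\ge1$.

The next proposition relates these functions to proper efficiency. Its inequality (11) is the one that the sequential conditions of [17] certify.

**Proposition 1.** *Let $\Phi$ be admissible, let $\bar x$ be a local minimizer of $\Phi\circ\varphi$ on $S$, and put $\nu=\varphi(\bar x)$. Then there is $\lambda\in(0,\infty)^m$ with*
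$$
\sum_{i=1}^m\lambda_i\big(f_i(x)-\nu_ig_i(x)\big)\ge0\qquad(x\in S),\tag{11}
$$
*and $\bar x$ is Henig properly efficient.*

*Proof.* The first-order condition for a finite maximum gives a convex combination $\mu$ of the vectors $\nabla\Phi_l(\nu)$ such that $\sum_i\mu_i\langle\nabla\varphi_i(\bar x),x-\bar x\rangle\ge0$ on $S$. Since
$$
\langle\nabla\varphi_i(\bar x),x-\bar x\rangle=\frac{f_i(x)-\nu_ig_i(x)}{g_i(\bar x)},
$$
(11) holds with $\lambda_i=\mu_i/g_i(\bar x)$.

The vectors $(\lambda_ig_i(x))_i$, $x\in S$, form a compact subset $\Lambda$ of $(0,\infty)^m$. Put
$$
\hat Z=\{0\}\cup\{d:\langle a,d\rangle>0\text{ for all }a\in\Lambda\}.
$$
This convex cone contains $\mathbb R^m_+\setminus\{0\}$ in its interior. By (11), it contains no nonzero vector $\nu-\varphi(x)$. ∎

Dividing all numerators and denominators by $g_m$ leads to the functions
$$
\Psi_l(u_1,\dots,u_m,v_1,\dots,v_{m-1}):=\Phi_l\Big(\frac{u_1}{v_1},\dots,\frac{u_{m-1}}{v_{m-1}},u_m\Big),\qquad\Psi:=\max_l\Psi_l .
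$$
The signature of their tangential Hessians does not depend on $\Phi$.

**Lemma 3.** *At each $w\in(0,\infty)^{2m-1}$, every $\Psi_l$ has a nonzero gradient, and its tangential Hessian has $m-1$ positive and $m-1$ negative eigenvalues. Moreover, the hypothesis of Theorem 4 holds at $w$ with $q=m-1$.*

*Proof.* Put $v_m=1$ and $\dot v_m=0$. Describe a direction $(\dot u,\dot v)$ by the linear coordinates
$$
a_i=\frac{\dot u_i-(u_i/v_i)\dot v_i}{v_i}\quad(i\le m),\qquad b_i=\frac{\dot v_i}{v_i}\quad(i<m).
$$
Along this direction, $u_i/v_i$ has first derivative $a_i$. Its second derivative is $-2a_ib_i$ for $i<m$, and $0$ for $i=m$.

Write $\mu_i=\partial_i\Phi_l>0$. The tangent hyperplane is $\sum_{i\le m}\mu_ia_i=0$, and the Hessian of $\Psi_l$ is
$$
D^2\Phi_l[a,a]-2\sum_{i<m}\mu_ia_ib_i .
$$

For $T\in\mathbb R$, let $E_T$ be given by $b_i=T(a_m-a_i)$ for $i<m$. It has codimension $m-1$ and does not depend on $l$. It meets the tangent hyperplane in a space of dimension $m-1$, parametrized by $a$. On this space $\sum_{i<m}\mu_ia_i=-\mu_ma_m$, so the Hessian equals
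$$
D^2\Phi_l[a,a]+2T\sum_{i\le m}\mu_ia_i^2 .
$$
For all $l$, this form is positive definite when $T$ is large and negative definite when $-T$ is large. The tangent hyperplane has dimension $2m-2$, so the lemma follows. ∎

We can now state the main result.

**Theorem 6.** *Fix $m\ge2$, an admissible $\Phi$ and a rational $\kappa>1$. Consider the problem of minimizing $\Phi\circ\varphi$ to within $\varepsilon$, on instances of $(P)$ with $1\le f_i,g_i\le\kappa$ on $S$.*

*This problem is NP-hard, it is solvable in time $\varepsilon^{-(m-1)/2}B^{O(1)}$, and its exponent is exactly*
$$
\sigma\,\frac{m-1}{2}.
$$
*In particular, its exponent is $(m-1)/2$ under SETH.*

*Proof.* The Charnes–Cooper map $x\mapsto(x,1)/g_m(x)$ [5] sends $S$ bijectively onto a polytope that can be written down in polynomial time. On that polytope, $u_i=f_i/g_m$ and $v_i=g_i/g_m$ are affine, with values in $[1/\kappa,\kappa]$. Also $\Psi(u,v)=\Phi(\varphi(x))$. Lemma 3 and Theorem 4 give the upper bounds.

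Conversely, an instance of $(P_\Psi)$ with $W=[1,\kappa]^{2m-1}$ is an instance of the present problem, with $f_i=u_i$, $g_i=v_i$ and $g_m=1$. The finitely many closed sets $\{\Psi=\Psi_l\}$ cover $W$, so one of them contains an open subset of $W$. By Lemma 3, Theorem 5 applies there with $q=m-1$. ∎

The bound on the number of convex programs extends to the nonlinear data of [17], with no constraint qualification. Let $S$ be any nonempty convex set. Let $f_i$ be convex and $g_i$ concave, with values in $[1,\kappa]$ on $S$. With $v_m=1$, the set
$$
\mathcal K=\{w\in[1/\kappa,\kappa]^{2m-1}:\ u\ge tf(x),\ v\le tg(x)\text{ for some }x\in S,\ t>0\}
$$
is convex. Each $x\in S$ gives a point of $\mathcal K$ with $\Psi(w)=\Phi(\varphi(x))$. Each $w\in\mathcal K$ comes with an $x$ such that $\Phi(\varphi(x))\le\Psi(w)$. By assertion 1 of Theorem 4, $O(\varepsilon^{-(m-1)/2})$ convex programs suffice.

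For the sum of linear ratios, the bounds on the data can be dropped.

**Theorem 7.** *Fix $m\ge2$. Consider the problem of minimizing $\sum_if_i/g_i$ to within a factor $1+\varepsilon$ over a nonempty polytope $S$, where $f_i\ge0$ and $g_i>0$ on $S$ are rational affine functions. It is solvable in time $\varepsilon^{-(m-1)/2}B^{O(1)}$, and its exponent is exactly $\sigma(m-1)/2$.*

*Proof.* For data in $[1,2]$ the sum is at most $2m$, so relative error $\varepsilon/(2m)$ gives absolute error $\varepsilon$. The lower bound thus follows from Theorem 6.

For the upper bounds, a linear program decides whether the minimum is $0$, and finds a minimizer if so. Suppose that it is not. The standard bounds on optimal values of linear programs give an integer $K=B^{O(1)}$ such that each $g_i$, and $\max_if_i$, lie in $[2^{-K},2^K]$ on $S$.

By linear programming, find the least power of two $\tau$ for which some $x\in S$ satisfies $f_i\le\tau g_i$ for all $i$. The minimum lies in $(\tau/2,m\tau]$. So a minimizer lies in one of the polytopes
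$$
\{x\in S:\ f_i\le m\tau g_i\ (i\le m),\quad2^{n_i}g_m\le g_i\le2^{n_i+1}g_m\ (i<m)\},
$$
where the $n_i$ are integers with $|n_i|\le2K$. There are $(4K+1)^{m-1}=B^{O(1)}$ of them.

On each nonempty one, put $n_m=0$ and
$$
v_i=2^{-n_i}\frac{g_i}{g_m},\qquad u_i=2^{-n_i}\frac{g_i+f_i/\tau}{g_m}.
$$
These functions take values in $[1,2m+2]$ and become affine under the Charnes–Cooper map. Moreover $\sum_iu_i/v_i=m+\tau^{-1}\sum_if_i/g_i$.

Apply Lemma 3 and Theorem 4 with tolerance $\varepsilon/2$, and keep the best output. Its error is at most $\varepsilon\tau/2$, which is less than $\varepsilon$ times the minimum. ∎

For convex objectives, the multipliers of a properly efficient point prove that it minimizes a weighted sum. The next result limits what any optimality condition can do for ratios.

**Theorem 8.** *Fix $m\ge2$. Consider instances of Theorem 7 together with a Henig properly efficient point $\bar x$ satisfying (11).*

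1. *Deciding whether $\bar x$ minimizes the sum of the ratios is coNP-hard.*
2. *Assume NSETH and let $c<(m-1)/2$. No verifier of time $\varepsilon^{-c}\operatorname{qp}(B)$ accepts some certificate whenever $\bar x$ is a minimizer, and accepts none whenever its value exceeds $1+\varepsilon$ times the minimum.*

*Proof.* Let $q=m-1$. Take a CNF formula on $qn$ variables and a sign vector $\bar e$ that falsifies one of its clauses. Let $S$ combine the polytope of Lemma 1 for $p=|y|^2$ with the CNF polytope of Lemma 2. With $\eta=\gamma^2\theta^{2n}/4$, put
$$
\varphi_i=\frac{U_i+4y_i+4}{y_i+2}\quad(i<m),\qquad\varphi_m=m+1-\sum_{i<m}y_i-\frac{\eta o}3 .
$$
All numerators and denominators are positive on $S$. By (4),
$$
\sum_{i=1}^m\varphi_i=3m-1+\sum_{i<m}\frac{U_i-y_i^2}{y_i+2}-\frac{\eta o}3\ \ge\ 3m-1+\frac{\gamma^2D}8-\frac{\eta o}3 .
$$

Let $\bar x$ be the extension of $\bar e$ given by the two lemmas. Its value is $3m-1$. At every point whose $\hat e$ falsifies the formula, we have $\eta o\le\gamma^2D/4$, so the sum is at least $3m-1$. Thus $\bar x$ is always a local minimizer, and Proposition 1 applies to it.

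If the formula is unsatisfiable, $\bar x$ is a global minimizer. Otherwise a satisfying assignment gives the value $3m-1-\eta/3$. This proves 1.

With $\varepsilon=\eta/(9m)$, a verifier as in 2 certifies unsatisfiability of $k$-CNF formulas on $N=qn$ variables in time $\theta^{-2cn}2^{o(N)}$. For $\theta$ close to $1/2$, this is $O(2^{c'N})$ with $c'<1$ independent of $k$. That contradicts NSETH. ∎

The threshold in assertion 2 is sharp, since a verifier can run the algorithm of Theorem 7 and compare values. We finish with the cones through which [17] describes Henig proper efficiency.

**Example 1.** Fix a rational $\omega\ge0$ and a rational $\nu\in\mathbb R^m$. Put
$$
K_\omega^*=\Big\{d:\ d_i+\omega\sum_jd_j\ge0\ \text{ for all }i\Big\},\qquad
\Phi^\omega(z)=\max_i\,(z_i-\nu_i)+\omega\sum_j(z_j-\nu_j).
$$
Then $\Phi^\omega(z)\le0$ exactly when $z\in\nu-K^*_\omega$. Consider the minimization of $\Phi^\omega\circ\varphi$ for data in $[1,\kappa]$.

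If $\omega=0$, the cone is $\mathbb R^m_+$. The sublevel sets are then the polytopes $\{x\in S:f_i\le(\nu_i+t)g_i\text{ for all }i\}$. Bisection on $t$ solves the problem in polynomial time, and the exponent is $0$.

If $\omega>0$, the cone is a dilating cone in the sense of Definition 1, and $\Phi^\omega$ is admissible. By Theorem 6, the problem is NP-hard and its exponent is $\sigma(m-1)/2$. Under SETH, every fixed dilation $\omega>0$, however small, therefore raises the exponent from $0$ to exactly $(m-1)/2$.

## References

1. Ç. Ararat, F. Ulus, M. Umer, Convergence analysis of a norm minimization-based convex vector optimization algorithm, arXiv:2302.08723.
2. B. Beach, R. Hildebrand, J. Huchette, Compact mixed-integer programming formulations in quadratic optimization, *J. Global Optim.* 84 (2022).
3. A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001).
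4. M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider, Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility, *Proc. ITCS* (2016).
5. A. Charnes, W. W. Cooper, Programming with linear fractional functionals, *Naval Res. Logist. Quart.* 9 (1962).
6. E. U. Choo, Proper efficiency and the linear fractional vector maximum problem, *Oper. Res.* 32 (1984).
7. J.-P. Crouzeix, On second order conditions for quasiconvexity, *Math. Program.* 18 (1980).
8. G. Debreu, Definite and semidefinite quadratic forms, *Econometrica* 20 (1952).
9. D. Depetrini, M. Locatelli, Approximation of linear fractional-multiplicative problems, *Math. Program.* 128 (2011).
10. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).
11. M. I. Henig, Proper efficiency with respect to cones, *J. Optim. Theory Appl.* 36 (1982).
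12. R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.* 62 (2001).
13. Y. T. Kalai, O. Paneth, Delegating RAM computations, *Proc. TCC* (2016).
14. Y. T. Kalai, R. Raz, R. D. Rothblum, How to delegate computations: the power of no-signaling proofs, *Proc. STOC* (2014).
15. T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Global Optim.* 9 (1996).
16. S. Mittal, A. S. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, *Math. Program.* 141 (2013).
17. M. B. Moustaid, M. Laghdir, I. Dali, A. Rikouane, Sequential Henig proper optimality conditions for multiobjective fractional programming problems via sequential proper subdifferential calculus, arXiv:2302.10297.
18. P. M. Pardalos, S. A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim.* 1 (1991).
19. N. Pippenger, M. J. Fischer, Relations among complexity measures, *J. ACM* 26 (1979).
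20. S. Schaible, J. Shi, Fractional programming: the sum-of-ratios case, *Optim. Methods Softw.* 18 (2003).
21. K. Shen, W. Yu, Quadratic transform for fractional programming in signal processing and machine learning, arXiv:2503.09977.
22. H. D. Sherali, W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* 3 (1990).
23. S. A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Program.* 57 (1992).
24. Y. Xia, L. Wang, S. Wang, Minimizing the sum of linear fractional functions over the cone of positive semidefinite matrices: approximation and applications, *Oper. Res. Lett.* 46 (2018).
25. D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks* 94 (2017).
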